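# Budgeted Prediction with Many Foundation Models: A Few Spare Queries Replace Exponential Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding which of $K$ paid models to query is a subset selection problem among strongly correlated predictors. General methods that match the best affordable collection either search exponentially many collections or multiply the budget by a condition number, which is large when the models agree. We show that if the outputs share $r$ latent factors, the price of polynomial-time computation is additive and of the order of $r$ queries. Our method exceeds the budget by about $3r$ queries and competes with the best affordable collection at the rate $1/n$. The prices, loadings and idiosyncratic variances are arbitrary, the last two are unknown, and no sparsity of the outcome is assumed. Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method with $(1-\epsilon)r$ spare queries attains any polynomial rate. The method also lets the queried models vary across inputs. In a conditionally Gaussian model, it competes with sequential nonlinear procedures at a nonparametric rate, and a minimax lower bound matches its dependence on the sample size, the budget and the number of spare queries up to logarithms.

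*Keywords:* Best-subset selection; Computational complexity; Cost-sensitive learning; Factor model; Minimax rate

## 1 Introduction

A prediction task can now draw on a large library of pretrained models, each of which can be run with many prompts. Their outputs estimate the same outcome and share many of their errors. Combining several outputs can cancel these errors, but every query has a price. The user must therefore find a few models that work well together among many that look alike.

Xu, Xu and Zhou (2026) formulated this task as risk minimization under a deployment budget. Their method ACES-T searches the affordable collections by branch and bound, and ACES-I learns input-dependent queries by a recursion over all $2^K$ collections. They showed that a binding budget can force regret of order $n^{-1/2}$, and they left open how to compute a good procedure when $K$ is large. Standard guarantees for subset selection do not answer this question, because they deteriorate as the predictors become collinear.

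We answer it when the covariance of the outputs is a diagonal matrix plus a matrix of rank $r$, or is close to one. The factors represent the common signal and the shared biases. We allow the learner a few *spare queries* beyond the budget of its benchmark and ask how many it needs.

Our method is called SPARE, for Semidefinite Programming And Rounding of Ensembles. It never estimates the factors, which need not be identifiable. It bounds the idiosyncratic variances from above, descends a relaxed risk built from these bounds, and rounds the result. The relaxed risk is nonconvex, but the spare queries make each of its approximate stationary points competitive with the best affordable collection.

Our theory has three parts. First, for every integer $h\ge1$, SPARE uses $3r+150h$ spare queries and runs in polynomial time. If the benchmark makes at most $k$ queries and $r\le h\le k$, its regret is of order $k^2\log K/(hn)$. Second, with input-dependent queries it attains the corresponding nonparametric rate, and both rates are minimax optimal up to logarithms. Third, $(1-\epsilon)r$ spare queries are not enough for any efficient method. For large $r$, the number of spare queries that polynomial time requires thus lies between $(1-\epsilon)r$ and $(3+\epsilon)r$. It does not grow with the budget, the number of models or the strength of their correlation.

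### 1.1 Related work

**Subset selection.** For general designs, sparse regression is hard even when the support may be greatly enlarged (Foster, Karloff and Thaler, 2015). Efficient methods have guarantees that depend on sparse eigenvalues (Das and Kempe, 2011). Axiotis and Sviridenko (2021) match the best $k$ variables using $O(\kappa k)$ variables, where $\kappa$ is a restricted condition number. Lin, Mirrokni and Woodruff (2026) show that the exponent of $\kappa$ is optimal under the small-set expansion hypothesis. In our model $\kappa$ is unbounded even when $r=1$.

**Relaxation and rounding.** Our objective is a version of the perspective relaxation (Pilanci, Wainwright and El Ghaoui, 2015), whose diagonal Dong, Chen and Linderoth (2015) choose by semidefinite programming. The closest result is that of Askari, d'Aspremont and El Ghaoui (2021), who obtain $k+r+2$ variables for ridge regression with a design of rank $r$. Our rounding step follows their idea. Yi and Li (2026) study that problem further and prove it NP-hard for every fixed rank $r\ge2$. In ridge regression the diagonal part is a known penalty. Here it is unknown, computing the decomposition is hard (Tunçel, Vavasis and Zhou, 2023), and the sample covariance is singular when $K>n$. That extra variables can compensate for nonconvexity is familiar from thresholding methods (Liu and Barber, 2020).

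**Regression with latent factors.** Factor-adjusted methods assume pervasive factors and estimate them from all the covariates (Fan, Ke and Wang, 2020). Kelner, Koehler, Meka and Rohatgi (2024) allow arbitrary loadings and idiosyncratic variances, and we borrow their idea of learning the scales without learning the factors. For a correctly specified $k$-sparse model, they obtain prediction error of order $\sigma^2(k^2+r)\log K/n$. Their guarantee does not control the cost of the fitted predictor and does not cover a binding budget.

**Aggregation.** A negative quadratic term in an oracle inequality is the usual source of fast rates under misspecification (Audibert, 2007). Saad and Blanchard (2021) obtain such rates by consulting two experts instead of one. Applied to collections, this can double the cost of an input and still requires a search over all collections.

## 2 Problem formulation

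We use the setting of Xu et al. (2026) with squared loss. There are $n$ independent observations of an input $X$ and an outcome $Y\in\mathbb R$. The outputs $F=(F_1,\dots,F_K)^\top$ of all models are recorded for these observations. A vector $b\in\mathbb R^q$ of features, including an intercept, is available without a query. Model $j$ has price $c_j>0$, a collection $A\subseteq[K]$ costs $C(A)=\sum_{j\in A}c_j$, and $\bar c=\max_jc_j$.

A procedure $g$ sees the free information and queries models one at a time, possibly at random. It stops at a collection $Q$ and predicts with a measurable function of what it has seen. Its risk is $R(g)=\mathbb E(Y-g)^2$ and its average cost is $C_P(g)=\mathbb E\,C(Q)$. It uses $e$ spare queries if $C_P(g)\le B+e\bar c$, where $B$ is the budget.

To let the queries vary across inputs, we fix a partition of the inputs into cells $m\in[M]$ with known probabilities $\mu_m>0$. The cell of an input is determined without a query. For an integer $k\ge1$, we use three benchmarks.

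- $V_{\rm task}(B)$ is the smallest risk of a linear function of $(b,F_A)$ with $C(A)\le B$.
- $V_{\rm cell}(B,k)$ is the smallest risk at average cost at most $B$ when a collection $A$ with $|A|\le k$ is drawn from a law that depends only on the cell. The prediction is linear in $(b,F_A)$, with coefficients depending on the cell and on $A$.
- $V_{\rm input}(B,k)$ is the infimum of the risk over all procedures with average cost at most $B$ and at most $k$ queries per input.

**Remark 1.** Let $M=1$ and let $k$ be the size of the largest affordable collection. Then $V_{\rm cell}(B,k)\le V_{\rm task}(B)$, which is the benchmark of ACES-T. In this case SPARE returns one collection, so its cost bound holds for every input.

## 3 Method

SPARE takes an upper bound $r\ge1$ on the number of factors and an integer $h\ge1$, which trades spare queries for accuracy. Set
$$
s=2k+3r+150h,\qquad \varepsilon=h/s,\qquad \rho=\varepsilon^2/r .
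$$

### 3.1 Bounds on the idiosyncratic variances

The first two steps are carried out in each cell, and we omit its index. Let $\widehat\Sigma$ be the empirical second-moment matrix of the outputs after they are regressed on the features.

**Step 1: Bound the variances from above.** Let $\mathcal U$ be the set of $u\in[0,\infty)^K$ for which some symmetric matrix $E$ satisfies
$$
\widehat\Sigma+E\succeq\operatorname{diag}(u),\qquad |E_{ij}|\le\rho\sqrt{u_iu_j}\quad\text{for all }i,j. \tag{1}
$$
These are semidefinite constraints on $(u,E)$. For each $j$, let $d_j^*=\max_{u\in\mathcal U}u_j$, and compute $d_j\in[(1+\varepsilon)d_j^*,(1+2\varepsilon)d_j^*]$.

**Step 2: Set aside the uncertain models.** Find $\hat u\in\mathcal U$ such that
$$
\max_{|T|\le s}\ \sum_{j\in T}(1-\hat u_j/d_j)\le r+7h. \tag{2}
$$
This is again a convex problem. Put $S=\{j:\hat u_j<d_j/2\}$. By (2), $|S|\le2r+14h$. The models in $S$ are always queried.

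### 3.2 Descent and rounding

For $\theta_m\in\mathbb R^K$, let $\widehat R_m(\theta_m)$ be the mean squared residual in cell $m$ when $Y-\theta_m^\top F$ is regressed on $b$. Define
$$
\Phi(\theta,\pi)=\sum_m\mu_m\Big\{\widehat R_m(\theta_m)+\sum_jd_{mj}\theta_{mj}^2\big(1/\pi_{mj}-1\big)\Big\},
$$
where $\theta^2/0$ is zero if $\theta=0$ and infinite otherwise. The weights $\pi_{mj}\in[0,1]$ equal one on $S_m$ and satisfy
$$
\sum_m\mu_m\sum_jc_j\pi_{mj}\le B+(2r+148h)\bar c,\qquad \sum_j\pi_{mj}\le k+2r+148h\quad\text{for all }m. \tag{3}
$$
The penalty is the variance added by an independent error of variance $d_{mj}$ when its model is queried with probability $\pi_{mj}$ and reweighted by $1/\pi_{mj}$.

Start from $\theta=0$ and $\pi_m=\mathbf 1_{S_m}$. Let $\widehat V_0$ be the initial value of $\Phi$, and set $\zeta=\widehat V_0/n^3$. If $\widehat V_0=0$, stop.

**Step 3: Take a proximal step.** Minimize the jointly convex function
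$$
\Phi(\theta',\pi')+\sum_m\mu_m\sum_{j\notin S_m}d_{mj}(\theta'_{mj}-\theta_{mj})^2 \tag{4}
$$
over feasible $(\theta',\pi')$ to accuracy $\zeta$. If the value found is at least $\Phi(\theta,\pi)-\zeta$, keep $(\theta,\pi)$ and stop. Otherwise, move to the point found.

**Step 4: Round.** While some cell has $r+3$ weights in $(0,1)$, vary these weights with the ratios $\theta_{mj}/\pi_{mj}$ held fixed. Then $\Phi$ is quadratic in the weights. Find a line that preserves both sums in (3) and along which $\Phi$ is concave, and move to its better endpoint in the unit cube. When no such cell remains, return to Step 3.

In cell $m$, the fitted procedure $\hat g$ queries $\widehat A_m=\{j:\pi_{mj}>0\}$. It predicts with $\hat f_m$, the sum of $\theta_m^\top F$ and the fitted feature term. If any step is infeasible, $\hat g$ queries nothing.

## 4 Theoretical analysis

Proofs are in the Supplementary Material below. Polynomial time means polynomial in $n$, $K$, $q$, the bit length of the data and $\log\max_{m,j}(\widehat\Sigma_{m,jj}/D_{mj})$, with $D_m$ as in the next assumption.

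### 4.1 Conditions on the outputs

Let $\Sigma_m$ be the covariance in cell $m$ of the residual of $F$ after linear projection on $b$.

**Assumption 1 (Shared factors).** For each $m$ there is a diagonal $D_m\succ0$ such that all eigenvalues of $D_m^{-1/2}\Sigma_mD_m^{-1/2}$ are at least one and at most $r$ of them exceed $1+\omega$.

**Assumption 2 (Sub-Gaussian tails).** In each cell, every linear combination $f$ of $(b,F,Y)$ satisfies $\|f\|_{\psi_2}\le\nu\|f\|_2$.

With $\omega=0$, Assumption 1 is the exact factor model $\Sigma_m=D_m+\Lambda_m\Lambda_m^\top$, where $\Lambda_m$ has $r$ columns. The two simulation designs of Xu et al. (2026) have this form, with $r=3$ and $r=6$. The factors may be arbitrarily strong, weak or sparse. The outcome may depend on all the outputs, and it may do so nonlinearly.

### 4.2 Guarantees for a fixed partition

We condition on the numbers of observations in the cells and let $n_*$ be the smallest. Write $L=\log(3KM/\delta)$ for $\delta\in(0,1)$.

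**Theorem 1 (Cost and risk of SPARE).** *Suppose that Assumptions 1 and 2 hold with $\omega\le\varepsilon/4$. There is a constant $C$, depending only on $\nu$, such that the following hold.*

*(i) SPARE makes at most $k+3r+150h$ queries per input, and*
$$
C_P(\hat g)\le B+(3r+150h)\bar c .
$$

*(ii) Suppose that*
$$
n_*\ge C\big\{(s/h)^2(rq+sL)+(s/h)^4r^2L\big\}. \tag{5}
$$
*Then, with probability at least $1-\delta$, SPARE runs in polynomial time and*
$$
R(\hat g)\le\Big\{1+C\,\frac sh\cdot\frac{q+sL}{n_*}\Big\}V_{\rm cell}(B,k)+\frac{4\operatorname{Var}(Y)}{n^2}. \tag{6}
$$

The budget appears in (i) with coefficient one, and the coefficient of the benchmark in (6) tends to one. No condition number or price ratio enters (5) or (6). Taking $h=\lceil\epsilon r/150\rceil$ gives at most $(3+\epsilon)r+150$ spare queries. These queries also remove the square-root regret that Xu et al. (2026) prove unavoidable at the exact budget. If $\omega$ is positive but below a small constant, $O(r+\omega k)$ spare queries suffice.

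When no overrun is permitted, one can run SPARE with the reduced budget $B^-=B-(3r+150h)\bar c$, provided it is positive. Randomizing between the benchmark and querying nothing gives
$$
V_{\rm cell}(B^-,k)\le(B^-/B)V_{\rm cell}(B,k)+(1-B^-/B)V_{\rm cell}(0,k).
$$
Up to the error in (6), SPARE then retains a fraction $B^-/B$ of the attainable reduction in risk.

For $M=q=1$ and $h=\max(k,r)$, condition (5) reads $n\gtrsim(k+r^2)L$, and the relative regret is of order $(k+r)L/n$. The exponent of $r$ in this sample size cannot be lowered under the low-degree conjecture of Kelner et al. (2024), whose hard designs satisfy Assumption 1 with $r=k$.

### 4.3 Hölder rate and minimax optimality

We now let the best collection change continuously with the input. The free information is a representation $W$, uniform on $[0,1]^p$.

**Assumption 3 (Gaussian Hölder model).** Given $W=w$, the vector $(F,Y)$ is Gaussian, and $\operatorname{Cov}(F\mid W=w)$ follows an exact factor model with $r$ factors. For some $L_0>0$ and $0<\alpha\le1$, the conditional second-moment matrix $\Omega(w)$ of $(1,F,Y)$ satisfies
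$$
\Omega(w)\preceq\exp(L_0\|w-w'\|_\infty^\alpha)\,\Omega(w')\quad\text{for all }w,w'.
$$

Here we take $L=\log(3Kn/\delta)$ and $\psi_n=(kL/n)^{2\alpha/(2\alpha+p)}$. We run SPARE with $b=1$ on $\ell^p$ equal cubes, where $\ell=\lceil(n/(kL))^{1/(2\alpha+p)}\rceil$.

**Theorem 2 (Rate and minimax optimality).** *There are constants $c,C>0$, depending only on $p$, $\alpha$ and $L_0$, such that the following hold.*

*(i) Suppose that Assumption 3 holds, $r\le h\le k$ and $\psi_n(k^2/h^2+r^2k^3/h^4)\le c$. SPARE uses at most $153h$ spare queries. With probability at least $1-\delta$, it runs in polynomial time and*
$$
R(\hat g)\le\Big(1+C\,\frac kh\,\psi_n\Big)V_{\rm input}(B,k)+\frac{4\operatorname{Var}(Y)}{n^2}.
$$

*(ii) Let all prices be one, $B=k$, $K\ge Ck$ and $0\le e\le153k$. Suppose that $\psi_n'=\{k\log(K/k)/n\}^{2\alpha/(2\alpha+p)}\le c$. For every learning method whose output $\tilde g$ always satisfies $C_P(\tilde g)\le k+e$, there is a law satisfying Assumption 3 with $r=1$ and $\operatorname{Var}(Y)=1$ such that, with probability at least $1/2$,*
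$$
R(\tilde g)-V_{\rm input}(B,k)\ge c\min\Big\{\frac ke\,\psi_n',\ \sqrt{\psi_n'}\Big\}.
$$
*The same conclusion holds with $V_{\rm task}(B)$ and $\psi_n'=k\log(K/k)/n$, for a law under which $(F,Y)$ is independent of $W$.*

Part (i) compares SPARE with every sequential query rule within the two constraints, paired with any prediction rule. Unlike the guarantee for ACES-I, it needs neither a Lipschitz cost curve nor an assumption on the accuracy of fitted value functions. In exchange, it needs Assumption 3 and the spare queries.

Part (ii) places no restriction on computation. When $r\le h\le k$, it matches part (i) up to the ratio $L/\log(K/k)$, and it likewise matches Theorem 1 with $M=q=1$. In these regimes, exhaustive search with the same spare queries can improve the rate by at most this ratio.

### 4.4 The computational price of shared factors

The next result shows that the number of spare queries must be linear in $r$, even when the factor model is known.

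**Theorem 3 (Nearly $r$ spare queries are necessary).** *Fix $\epsilon\in(0,1)$ and $a_0,a_1>0$. Consider unit prices, constant features and centered Gaussian laws of $(F,Y)$ in which $F$ follows an exact factor model with $r$ factors. Suppose that a randomized polynomial-time learner outputs a polynomial-time procedure $\tilde g$. Suppose that for every such law, every integer $B$ and every $n\ge K^{a_0}$, with probability at least $2/3$,*
$$
C_P(\tilde g)\le B+(1-\epsilon)r,\qquad R(\tilde g)\le V_{\rm task}(B)+K^{a_0}n^{-a_1}\operatorname{Var}(Y).
$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the learner is given the law and its factor decomposition.*

The procedure may be sequential, randomized and nonlinear, and only its average cost is constrained. The proof compresses a set cover instance into $r$ dimensions by a random projection. The projection preserves a sparse solution, and it creates no accurate solution with noticeably fewer than $r$ models.

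## 5 Discussion

Strong correlation among model outputs makes the usual guarantees for subset selection vacuous. When it comes from $r$ shared factors, however, it costs only of the order of $r$ queries. The same queries restore fast statistical rates.

Several questions remain open. First, the leading constant in the number of spare queries lies between one and three, and we do not know whether an unknown decomposition makes it larger than one. Second, for $r\le h\le k$, the fast branch of the lower bound begins at $n\asymp k^3L/h^2$. Condition (5) reaches this point only when $h\gtrsim r\sqrt k$. Third, the comparison with sequential procedures uses conditional Gaussianity. Without it, an acquired output can reveal which model to query next, and our guarantee is relative to $V_{\rm cell}$ only. Finally, the constant 150 has not been optimized, and we have not evaluated the method on data.

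## Supplementary Material

In Sections A and B we work in one cell. We write $\|\cdot\|$ and $\|\cdot\|_n$ for its population and empirical $L_2$ norms, and $D_j$ for the diagonal entries of $D$. Note that $\varepsilon\le1/150$. By polarization, a bound $|\|f\|_n^2-\|f\|^2|\le\eta\|f\|^2$ on a linear space implies $|\langle f,f'\rangle_n-\langle f,f'\rangle|\le\eta\|f\|\|f'\|$ on that space.

### A Concentration

**Lemma A.1.** *Under the conditions of Theorem 1(ii), there is $\eta_n\le\varepsilon/8$ with $\eta_n^2\le C(q+sL)/n_*$ such that, with probability at least $1-\delta$, the following hold in every cell.*

*(a) If $|T|\le s$ and $f\in\operatorname{span}(b,Y,F_T)$, then $|\|f\|_n^2-\|f\|^2|\le\eta_n\|f\|^2$.*

*(b) Every $s$-sparse $v$ satisfies $v^\top\widehat\Sigma v\ge(1-\varepsilon)v^\top Dv$. There is a subspace $\mathcal N$ of codimension at most $r$ whose $s$-sparse vectors satisfy $v^\top\widehat\Sigma v\le(1+\varepsilon)v^\top Dv$.*

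*(c) The vector $(D_1,\dots,D_K)$ satisfies (1), even with $\rho/2$ in place of $\rho$.*

*Proof.* We use the following form of Vershynin (2012, Theorem 5.39). Let a space of random variables have dimension $d$ and satisfy $\|f\|_{\psi_2}\le\nu\|f\|$. If $d+x\le n$, then with probability at least $1-2\exp(-x)$,
$$
|\|f\|_n^2-\|f\|^2|\le C_\nu\{(d+x)/n\}^{1/2}\|f\|^2\quad\text{for all }f\text{ in the space}. \tag{A.1}
$$
A union bound over the cells and the at most $(K+1)^s$ sets $T$ gives (a).

Replacing the $r$ largest eigenvalues in Assumption 1 by one gives $\Sigma=\Psi+\Lambda\Lambda^\top$, where $D\preceq\Psi\preceq(1+\omega)D$ and $\Lambda$ has rank at most $r$. Since $v^\top\widehat\Sigma v=\min_\gamma\|v^\top F-\gamma^\top b\|_n^2$, and likewise for $\Sigma$, part (b) follows from (a) with $\mathcal N=\ker\Lambda^\top$.

For (c), let $\bar F$ be the population residual of $F$ on $b$. For the analysis only, attach to each observation an independent $\xi\sim N(0,\Psi-\Psi\Sigma^{-1}\Psi)$, and put
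$$
U=\Psi\Sigma^{-1}\bar F+\xi,\qquad Z=\bar F-U .
$$
Then $\mathbb EUU^\top=\Psi$, $\mathbb EUZ^\top=0$ and $\mathbb EUb^\top=0$. With $\Gamma=\Lambda\Lambda^\top$, we have $Z=\Gamma\Sigma^{-1}\bar F-\xi$ and $\operatorname{Cov}(\xi)=\Gamma-\Gamma\Sigma^{-1}\Gamma$. Hence $Z$ lies in the range of $\Lambda$, and $\mathcal Z=\operatorname{span}(b,Z)$ has dimension at most $q+r$. Linear combinations of $(b,F,\xi)$ are sub-Gaussian with a constant depending only on $\nu$.

Let $P$ be the empirical projection onto $\mathcal Z$, and let $\widehat G$ be the empirical Gram matrix of the residuals $U_j-PU_j$. Since $F_j-U_j\in\mathcal Z$, we have $\widehat\Sigma\succeq\widehat G$. Thus $E=\Psi-\widehat G$ satisfies $\widehat\Sigma+E\succeq D$. Applying (A.1) to each $\operatorname{span}(\mathcal Z,U_j)$ gives $\|PU_j\|_n^2\le C D_j(q+r+L)/n_*$. Applying it also to each $\operatorname{span}(U_i,U_j)$ gives
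$$
|E_{ij}|\le|\langle U_i,U_j\rangle_n-\Psi_{ij}|+\|PU_i\|_n\|PU_j\|_n\le C\Big\{\sqrt{\frac L{n_*}}+\frac{q+r+L}{n_*}\Big\}\sqrt{D_iD_j}.
$$
By (5), this is at most $(\rho/2)\sqrt{D_iD_j}$. ∎

Sections B and C are deterministic on this event.

### B The variance bounds

By (1), every $u\in\mathcal U$ and every $v$ satisfy
$$
\sum_ju_jv_j^2\le v^\top\widehat\Sigma v+\rho\Big(\sum_j\sqrt{u_j}\,|v_j|\Big)^2. \tag{B.1}
$$
By Lemma A.1(c), $d_j\ge(1+\varepsilon)D_j$. An individual $d_j$ can be far too large, but the total relative error is small.

**Lemma B.1.** *If $|T|\le s$, then $\sum_{j\in T}(1-D_j/d_j)\le r+6h$. In particular, Step 2 is feasible. Moreover, $J=\{j:D_j<d_j/4\}$ has fewer than $2r$ elements.*

*Proof.* First suppose also that $|T|\le r/\varepsilon$, so that $\rho|T|\le\varepsilon$. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto $\mathbb R^T\cap D^{1/2}\mathcal N$. Its trace is at least $|T|-r$. For $j\in T$, let $v$ be $D^{-1/2}$ times the $j$th column of $\Pi$. Then $v\in\mathcal N$, $v^\top Dv=\Pi_{jj}$ and $v_j^2=\Pi_{jj}^2/D_j$. By (B.1), Cauchy–Schwarz and Lemma A.1(b), every $u\in\mathcal U$ satisfies
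$$
(1-\varepsilon)u_j\Pi_{jj}^2/D_j\le v^\top\widehat\Sigma v\le(1+\varepsilon)\Pi_{jj}.
$$
Maximizing over $u$ gives $D_j/d_j\ge(1-4\varepsilon)\Pi_{jj}$. Therefore
$$
\sum_{j\in T}(1-D_j/d_j)\le r+4\varepsilon|T|. \tag{B.2}
$$
A general $T$ splits into at most $2h/r+1$ blocks of size at most $\lfloor r/\varepsilon\rfloor$. Summing (B.2) over the blocks gives $2h+r+4h$. Finally, $2r$ elements of $J$ would make the left side of (B.2) exceed $3r/2$, while the right side is $r+8\varepsilon r$. ∎

The next lemma shows that the empirical risk has almost all the curvature that the penalty removes. Its proof mixes two diagonals. The true $D$ is valid on sparse vectors but may be tiny on $J$. The fitted $\hat u$ is large outside $S$ but is valid only up to the last term in (B.1).

**Lemma B.2.** *Let $\lambda=\min\{1,r/(8h)\}$. There are numbers $a_j\in[\lambda/3,1]$, $j\notin S$, such that every $s$-sparse $v$ satisfies*
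$$
(1+\varepsilon)\sum_{j\notin S}a_jd_jv_j^2\le(1-2\varepsilon)\,v^\top\widehat\Sigma v, \tag{B.3}
$$
*and every $T\supseteq S$ with $|T|\le s$ satisfies*
$$
|S|+\sum_{j\in T\setminus S}(1/a_j-1)\le2r+148h. \tag{B.4}
$$

*Proof.* Put $\bar u_j=\lambda\hat u_j+(1-\lambda)D_j$ and $a_j=(1-5\varepsilon)\bar u_j/d_j$. For $j\notin S$ we have $\lambda/2\le\bar u_j/d_j\le1$, so $a_j\in[\lambda/3,1]$.

Apply (B.1) to $\hat u$ and split the last sum between $J$ and its complement. We have $|J|\le2r$, and $\hat u_j\le4D_j$ outside $J$. Hence
$$
\sum_j\hat u_jv_j^2\le v^\top\widehat\Sigma v+4\rho r\sum_j\hat u_jv_j^2+8\rho s\,v^\top Dv .
$$
Here $4\rho r\le\varepsilon$ and $8\rho s\lambda\le\varepsilon$. Multiply by $\lambda$ and add $1-\lambda$ times the lower bound in Lemma A.1(b). This gives
$$
(1-\varepsilon)\sum_j\bar u_jv_j^2\le v^\top\widehat\Sigma v+\varepsilon\,v^\top Dv\le v^\top\widehat\Sigma v/(1-\varepsilon).
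$$
Since $(1+\varepsilon)(1-5\varepsilon)\le(1-2\varepsilon)(1-\varepsilon)^2$, (B.3) follows.

For (B.4), suppose first that $\lambda=1$. For $j\in S$ we have $1\le2(1-\hat u_j/d_j)$. For $j\notin S$ we have $1/a_j-1\le2(1-\hat u_j/d_j)+11\varepsilon$. By (2), the total is at most $2r+25h$.

Now suppose that $\lambda<1$, so that $r<8h$. Outside $S\cup J$ we have $\bar u_j/d_j\ge1/4$, and hence $1/a_j-1\le4(1-\bar u_j/d_j)+21\varepsilon$. By (2) and Lemma B.1, these terms sum to at most $4(r+7h)+21h\le81h$. The terms in $J\setminus S$ sum to at most $2r\cdot3/\lambda=48h$. Adding $|S|\le2r+14h$ completes the proof. ∎

### C Proof of Theorem 1

**Cost.** At termination, each cell has at most $r+2$ fractional weights. Raising them to one in (3) proves part (i).

**Feasibility and running time.** In Step 4, write $y_j=\theta_j/\pi_j$. Along a direction $z$ on the $r+3$ chosen weights, the quadratic coefficient of $\Phi$ is $\mu_m$ times
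$$
v^\top\widehat\Sigma v-\sum_jd_jv_j^2,\qquad v_j=y_jz_j .
$$
The conditions $v\in\mathcal N$, $\sum_jz_j=0$ and $\sum_jc_jz_j=0$ are at most $r+2$ linear equations, so they have a solution $z\ne0$. Its quadratic coefficient is nonpositive, by Lemma A.1(b) and $d_j\ge(1+\varepsilon)D_j$. Thus the quadratic form is not positive definite on the subspace defined by the last two equations. Linear algebra then finds a suitable direction without knowledge of $\mathcal N$.

Each rounding move makes another weight integral and does not increase $\Phi$. Each accepted proximal step lowers $\Phi\ge0$ by at least $\zeta$, so there are at most $n^3$ such steps. Each is a second-order cone program.

For Steps 1 and 2, the set in (1) is bounded because $(1-\rho)u_j\le\widehat\Sigma_{jj}$. With $E$ from Lemma A.1(c), the pair $(D/2,\ E/2+\rho D/8)$ satisfies (1) with relative margin of order $\rho$. Mixing it with $(D,E)$ in proportions $\varepsilon$ and $1-\varepsilon$ also satisfies (2) strictly. The ellipsoid method therefore solves these programs in polynomial time.

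**Risk.** Write $\|\cdot\|_{m,n}$ for the empirical norm in cell $m$. The main step converts the missing curvature into spare queries.

**Lemma C.1.** *For each cell, let $A_m$ be a random collection with $|A_m|\le k$, and let $f_m$ be a random element of $\operatorname{span}(b,F_{A_m})$. Suppose that $\sum_m\mu_m\mathbb E\,C(A_m)\le B$. Then, with expectations over $(A_m,f_m)$ only,*
$$
\sum_m\mu_m\mathbb E\big\{\|Y-\hat f_m\|_{m,n}^2+\varepsilon\|f_m-\hat f_m\|_{m,n}^2\big\}\le\sum_m\mu_m\mathbb E\|Y-f_m\|_{m,n}^2+\frac{4\operatorname{Var}(Y)}{n^2}.
$$

*Proof.* We may assume that the right side is finite. Let $(\theta,\pi)$ be the final point, so that the minimum of (4) is at least $\Phi(\theta,\pi)-2\zeta$. Put $t=\varepsilon\lambda/3$, so that $t\le\varepsilon a_j$ for all $j\notin S$.

Fix a cell and a realization $(A,f)$. Let $v$ be the vector of output coefficients of $f-\hat f$. It is supported on $T=A\cup\widehat A$, which contains $S$ and has at most $s$ elements. Define $\theta'=\theta+tv$ and
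$$
\pi_j'=\begin{cases}1,&j\in S,\\ \pi_j+t(1-\pi_j)^2/a_j,&j\in A\setminus S,\\ \pi_j(1-ta_j),&j\notin A\cup S.\end{cases}
$$
These weights lie in $[0,1]$.

We first bound (4) at $(\theta',\pi')$. For $j\notin S$, the penalty and proximal terms together change by $d_j\Delta_j$, where
$$
\Delta_j=\theta_j'^2/\pi_j'-\theta_j^2/\pi_j-2t\theta_jv_j .
$$
We claim that $\Delta_j\le t(a_j+t)v_j^2$.

For $j\in A$, write $\theta_j'=(\theta_j+t\pi_jv_j)+t(1-\pi_j)v_j$. Cauchy–Schwarz gives
$$
\theta_j'^2/\pi_j'\le(\theta_j+t\pi_jv_j)^2/\pi_j+ta_jv_j^2,
$$
which also holds when $\pi_j\in\{0,1\}$. Expanding the square proves the claim.

For $j\notin A$, we have $v_j=-\theta_j$ and
$$
\Delta_j=\frac{\theta_j^2}{\pi_j}\Big\{\frac{(1-t)^2}{1-ta_j}-1\Big\}+2t\theta_j^2 .
$$
The expression in braces is at most $-2t+t^2+ta_j\le0$. Since $\pi_j\le1$, the claim follows.

By the claim and (B.3),
$$
\sum_{j\notin S}d_j\Delta_j\le t(1-2\varepsilon)v^\top\widehat\Sigma v\le t(1-2\varepsilon)\|f-\hat f\|_n^2 .
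$$
The predictor $\hat f+t(f-\hat f)$ has output coefficients $\theta'$, so
$$
\widehat R(\theta')-\widehat R(\theta)\le t\big\{\|Y-f\|_n^2-\|Y-\hat f\|_n^2-(1-t)\|f-\hat f\|_n^2\big\}.
$$
Since $t\le\varepsilon$, the contribution of the cell to (4) changes by at most $\mu_m$ times
$$
t\big\{\|Y-f\|_n^2-\|Y-\hat f\|_n^2-\varepsilon\|f-\hat f\|_n^2\big\}. \tag{C.1}
$$

We next check the constraints. Write $\pi'=(1-t)\pi+t\pi^\circ$. Then $\pi^\circ_j=1$ on $S$ and $\pi^\circ_j=0$ outside $T$. On $A\setminus S$ we have $\pi_j^\circ\le1/a_j$, and on the rest of $T$ we have $\pi^\circ_j\le1-a_j\le1/a_j-1$. By (B.4),
$$
\sum_j\big(\pi_j^\circ-\mathbf 1\{j\in A\}\big)_+\le2r+148h .
$$
Hence $\mathbb E\pi^\circ$ satisfies (3), and so does $\mathbb E\pi'$.

The point $(\mathbb E\theta',\mathbb E\pi')$ is therefore feasible. By convexity of (4) and the stopping rule, the weighted expectation of (C.1) is at least $-2\zeta$. Finally, $1/t\le24s\le n$ by (5), and $\widehat V_0\le2\operatorname{Var}(Y)$ by Lemma A.1(a). Thus $2\zeta/t\le4\operatorname{Var}(Y)/n^2$. ∎

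Let $W$ be any variable that determines the cell, and let $\|\cdot\|_w$ be the $L_2$ norm given $W=w$. Let $V_w(A)$ be the minimum of $\|Y-f\|_w^2$ over $f\in\operatorname{span}(b,F_A)$.

**Lemma C.2.** *Let $\eta\le\varepsilon/4$. Suppose that $|\|f\|_{m,n}^2-\|f\|_w^2|\le\eta\|f\|_w^2$ whenever $w$ lies in cell $m$ and $f$ is as in Lemma A.1(a). If a random collection $A$, jointly distributed with $W$, satisfies $|A|\le k$ and $\mathbb E\,C(A)\le B$, then*
$$
R(\hat g)\le(1+2\eta^2/\varepsilon)\,\mathbb EV_W(A)+4\operatorname{Var}(Y)/n^2 .
$$

*Proof.* Let $f$ attain $V_w(A)$, and put $x=\|f-\hat f_m\|_w$. In either norm,
$$
\|Y-\hat f_m\|^2-\|Y-f\|^2=2\langle Y-f,f-\hat f_m\rangle+\|f-\hat f_m\|^2 .
$$
The conditional and empirical versions differ by at most $2\eta\sqrt{V_w(A)}\,x+\eta x^2$. Since $\varepsilon(1-\eta)-\eta\ge\varepsilon/2$, this is at most
$$
\varepsilon\|f-\hat f_m\|_{m,n}^2+2\eta^2V_w(A)/\varepsilon .
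$$
Average over $(W,A)$ and apply Lemma C.1, with $(A_m,f_m)$ distributed as $(A,f)$ given the cell. ∎

Taking $W$ to be the cell index and $\eta=\eta_n$ proves (6). ∎

### D Proof of Theorem 2

**Lemma D.1.** *If $(F,Y)$ is Gaussian given the free information $W$, then every procedure satisfies $R(g)\ge\mathbb EV_W(Q)$.*

*Proof.* The event $\{Q=A\}$, and the prediction on this event, are determined by $W$, $F_A$ and the internal randomness. Given these variables, $Y$ has variance $V_W(A)$. Summing over $A$ proves the lemma. ∎

**Part (i).** Put $\omega_0=L_0\ell^{-\alpha}\le L_0\sqrt{\psi_n}$. The second-moment matrix of a cube lies between $\exp(-\omega_0)\Omega(w)$ and $\exp(\omega_0)\Omega(w)$ for every $w$ in the cube. Minimizing over the intercept gives the same comparison for the covariance of $F$. By the Courant–Fischer theorem, Assumption 1 holds with $1+\omega=\exp(2\omega_0)$. Within a cube, each linear combination is a mixture of Gaussians with comparable second moments. Hence Assumption 2 holds with an absolute constant.

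By the Chernoff bound, $n_*\ge n/(2\ell^p)\gtrsim kL/\psi_n$ with probability at least $1-\delta/2$. Since $s\asymp k$, the condition on $\psi_n$ implies (5) and $\omega\le\varepsilon/4$ when $c$ is small. Apply Lemma A.1 at level $\delta/2$. The hypothesis of Lemma C.2 then holds with
$$
\eta=(1+\eta_n)\exp(\omega_0)-1\le C\sqrt{\psi_n}\le\varepsilon/4 .
$$
For any procedure $g$ in the definition of $V_{\rm input}(B,k)$, apply Lemma C.2 with $A=Q$ and then Lemma D.1. Taking the infimum over $g$ proves part (i).

**Part (ii).** Form $k$ disjoint groups of $N=\lfloor K/k\rfloor$ models each. Use $M=\ell^p$ cubes, now with $\ell=\lceil\{n/(k\log N)\}^{1/(2\alpha+p)}\rceil$. For each cube, draw $A_m$ by choosing one model from each group, uniformly and independently. Write $A(w)=A_m$ for $w$ in cube $m$.

Let $\varphi(w)$ be the minimum of one and $4\ell$ times the sup-norm distance from $w$ to the boundary of its cube. It equals one on a set of measure $2^{-p}$. For a small constant $c_0\le1/16$, put
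$$
\gamma^2=c_0M\log N/n,\qquad \tau=\min\{k^{-1/2},\ 2^{-p-1}k\gamma/e\}.
$$
Then $k\gamma^2\asymp\psi_n'$. Let $Y,U_1,\dots,U_K$ be independent standard normal variables, independent of $W$, and set
$$
F_j=\Lambda_j(W)Y+U_j,\qquad \Lambda_j(w)=\tau+\gamma\varphi(w)\mathbf 1\{j\in A(w)\}.
$$

This law belongs to the model. Indeed, $f=v_0+v^\top F+v_YY$ has $\|f\|_w^2=v_0^2+\|v\|^2+\{v^\top\Lambda(w)+v_Y\}^2$. Hence $\Omega(w)\preceq\exp\{2\|\Lambda(w)-\Lambda(w')\|\}\Omega(w')$. Moreover,
$$
\|\Lambda(w)-\Lambda(w')\|\le8\sqrt k\,\gamma\,\ell^\alpha\|w-w'\|_\infty^\alpha,
$$
so Assumption 3 holds when $c_0$ is small.

We have $V_w(T)=\{1+\sum_{j\in T}\Lambda_j(w)^2\}^{-1}$. Put $\beta=2\tau\gamma\varphi(W)+\gamma^2\varphi(W)^2$. Its maximum $\beta_*$ satisfies $2\tau\gamma\le\beta_*\le2^p\mathbb E\beta$. Let $\mathbb E'$ denote expectation over the test input, given the trained procedure, and define
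$$
O=\mathbb E'\{\beta\,|Q\cap A(W)|\}.
$$
The function $x\mapsto1/(1+x)$ is convex, with second derivative at most two on $[0,\infty)$. Expand it at $k\tau^2\le1$. Using Lemma D.1 for $\tilde g$, and the procedure that queries $A(W)$ for the benchmark, we obtain
$$
R(\tilde g)-V_{\rm input}(B,k)\ge\frac{k\mathbb E\beta-O-\tau^2e}{(1+k\tau^2)^2}-k^2\beta_*\mathbb E\beta. \tag{D.1}
$$

To bound $O$, fix the test value $w$ and a group. Let $j_*$ be its member in $A(w)$, and let $Q_0$ be the part of $Q$ in the group. Let $I$ be the mutual information between $j_*$ and the training sample together with all test outputs. Condition on the other chosen indices and compare with the law in which this loading is not raised. Since $M\le n$, this gives
$$
I\le(n/M+1)\gamma^2/2\le(\log N)/16 .
$$
The Donsker–Varadhan inequality, applied to $\frac12(\log N)\mathbf 1\{j_*\in Q_0\}$, yields
$$
\tfrac12(\log N)\,\mathbb P(j_*\in Q_0)\le I+\mathbb E|Q_0|/\sqrt N .
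$$
Sum over the groups, multiply by $\beta$ and integrate over $w$. For $N$ larger than a constant depending on $p$,
$$
\mathbb EO\le\frac{k\mathbb E\beta}8+\frac{2\beta_*(k+e)}{\sqrt N\log N}\le\frac{k\mathbb E\beta}4 .
$$

By Markov's inequality, some fixed choice of the $A_m$ has $O\le k\mathbb E\beta/2$ with probability at least $1/2$. The choice of $\tau$ gives $\tau^2e\le k\mathbb E\beta/4$. Also $k\beta_*\le2\sqrt k\gamma+k\gamma^2\le1/32$ when $\psi_n'$ is small. Thus (D.1) is at least $k\mathbb E\beta/32\gtrsim k\tau\gamma$, which is the stated bound. For the last assertion of the theorem, repeat the argument with $M=1$ and $\varphi\equiv1$. ∎

### E Proof of Theorem 3

We use the following result of Bellare et al. (1993), in the form used by Arora et al. (1997). For every constant $c>1$, given $K$ subsets of $[N]$ and an integer $B$, it is NP-hard to distinguish two cases. In the yes case, some $B$ of the sets partition $[N]$. In the no case, every cover uses at least $cB$ sets.

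Take $c=4/\epsilon+2$ and $r=\lceil2(B+1)/\epsilon\rceil<cB$. Let $z_j\in\{0,1\}^N$ be the indicator of the $j$th set, and draw an $r\times N$ matrix $G$ of independent standard normal entries. Put
$$
x=\tfrac12\{20(K+1)\}^{-8/\epsilon},\qquad \sigma^2=\epsilon x/(16B).
$$
With independent $Z\sim N(0,I_r)$ and $U\sim N(0,I_K)$, define
$$
Y=(G\mathbf 1)^\top Z,\qquad F_j=(Gz_j)^\top Z+\sigma U_j .
$$
This is an exact factor model, and the risk of a collection $T$ is
$$
V(T)=\min_\theta\Big\{\Big\|G\Big(\mathbf 1-\sum_{j\in T}\theta_jz_j\Big)\Big\|^2+\sigma^2\|\theta\|^2\Big\}.
$$
Call $T$ a *witness* if $|T|\le(1-\epsilon/4)r$ and $V(T)<x$. This can be checked in polynomial time.

**No case.** Fix $T$ with $|T|\le(1-\epsilon/4)r$. It leaves a point uncovered, so the component $z$ of $\mathbf 1$ orthogonal to $\{z_j:j\in T\}$ has norm at least one. The vector $Gz$ is independent of $(Gz_j)_{j\in T}$. Hence $V(T)$ stochastically dominates a $\chi^2$ variable with at least $\epsilon r/4$ degrees of freedom, and
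$$
\mathbb P\{V(T)<2x\}\le(2x)^{\epsilon r/8}=\{20(K+1)\}^{-r}.
$$
There are at most $(K+1)^r$ such sets. A witness therefore exists with probability at most $1/20$.

**Yes case.** Giving coefficient one to each set of the partition shows that $V_{\rm task}(B)\le B\sigma^2=\epsilon x/16$. With probability at least $0.95$, $\operatorname{Var}(Y)=\|G\mathbf 1\|^2\le20Nr$. Choose $n\ge K^{a_0}$, polynomial in the size of the instance, such that $20NrK^{a_0}n^{-a_1}\le\epsilon x/16$. Run the learner on $n$ simulated observations. When it succeeds, Lemma D.1 and the cost bound give
$$
\mathbb EV(Q)\le\epsilon x/8,\qquad \mathbb E|Q|\le B+(1-\epsilon)r\le(1-\epsilon/2)r .
$$
By Markov's inequality, $V(Q)\ge x$ has probability at most $\epsilon/8$, and $|Q|>(1-\epsilon/4)r$ has probability at most $1-\epsilon/4$. Thus $Q$ is a witness with probability at least $\epsilon/8$.

Run $\tilde g$ on $\lceil40/\epsilon\rceil$ simulated inputs, and accept if a witness appears. The acceptance probability exceeds $1/2$ in the yes case and is at most $1/20$ in the no case. Since $\operatorname{Cov}(F)\succeq\sigma^2I_K$ and $1/\sigma$ is polynomially bounded, polynomially many bits of precision preserve this gap. The reduction knows the law and its decomposition and can give both to the learner. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
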